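\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\dom}{\mathrm{Dom}}
\newcommand{\obs}{\mathrm{Obs}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\title{Approximation Schemes for Subspace Clustering\\ with Missing Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider subspace clustering of incomplete data, also called high-rank matrix completion. Given $n$ points of $\R^d$ with missing entries, we seek $k$ affine subspaces of dimension $r$ that minimize the squared error on the observed entries. The problem contains both $k$-means with missing entries and low-rank matrix completion. We give approximation schemes that need no incoherence, separation or noise assumption.

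Let $N=n+d$ and let the entries be polynomially bounded integers. If every point misses at most $\Delta$ entries, we find a $(1+\eps)$-approximation in time $f(k,r,\Delta,\eps)\cdot N^{\Oh(1)}$. If every entry is observed independently with a constant probability, however small, we find a $(1+\eps)$-approximation in time $N^{\Oh(\log\log N)}$ for fixed $k,r,\eps$. Both statements allow an inverse polynomial additive error, since the optimum can be zero without being attained. The exponent $\log\log N$ is optimal under the randomized Exponential Time Hypothesis. Without a bound on the entries, every constant-factor approximation is W[1]-hard parameterized by $\Delta$.
\end{abstract}

\section{Introduction}

Many data sets are described poorly by a few centers and well by a few subspaces. Trajectories of points on moving rigid bodies and images of faces under varying light are standard examples~\cite{VMS}. In \emph{subspace clustering}, or \emph{projective clustering}, we are given $n$ points in $\R^d$. We look for $k$ affine subspaces (\emph{flats}) of dimension at most $r$ that minimize the sum of squared distances from the points to their nearest flats. The case $r=0$ is $k$-means, and the case $k=1$ is principal component analysis.

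In the same applications, entries are routinely missing. Following Gao, Langberg, and Schulman~\cite{GLS}, we view an incomplete point as the axis-parallel flat of all its completions, so distances are measured on its observed coordinates. A point with at most $\Delta$ missing entries is a \emph{$\Delta$-point}. Eiben, Fomin, Golovach, Lochet, Panolan, and Simonov~\cite{Eiben} gave a $(1+\eps)$-approximation for $k$-means of $\Delta$-points in time $f(k,\Delta,\eps)n^2d$, that is, an EPTAS. In their result the centers are points, and each input point misses few entries. We lift both restrictions.

Centers of positive dimension bring a new difficulty: the cost is no longer continuous in the centers. For example, fit a line through the origin to the points $(1,?)$ and $(0,1)$. The line spanned by $(\eta,1)$ has cost at most $\eta^2$ for $\eta\ne0$, and cost $1$ for $\eta=0$. The optimum is zero, no line attains it, and the imputed value $1/\eta$ diverges. We therefore define $\OPT$ as an infimum. When $\OPT=0$, some additive error is unavoidable.

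We arrange the points as the rows of an $n\times d$ matrix $A$. We write $N=n+d$, and $|A|$ for the bit size of $A$. Our algorithms are randomized and succeed with probability at least $9/10$.

\begin{theorem}\label{th:delta}
There is an algorithm for subspace clustering of $\Delta$-points with $B$-bit integer entries that runs in time
\[
f(k,r,\Delta,\eps)\cdot(B+\log N)^{g(k,r,\eps)(\Delta+1)}\cdot\poly(|A|)
\]
for computable functions $f$ and $g$. It returns a solution of cost at most $(1+\eps)\OPT$ if $\OPT>0$, and at most $2^{-B}$ if $\OPT=0$.
\end{theorem}

Since $(\log N)^c\le c^{\Oh(c)}N$, this is an EPTAS whenever $B$ is polylogarithmic in $N$. The same algorithm applies when almost all entries are missing, provided that their positions are random.

\begin{theorem}\label{th:random}
Fix $k$, $r$, $\eps>0$ and $p>0$, and let every entry be observed independently with probability at least $p$. With probability at least $1-1/N$, the pattern of observed entries has the following property. For every $B\ge\log N$ and every choice of $B$-bit integer entries, the algorithm finds a solution of cost at most $(1+\eps)\OPT+2^{-B}$ in time $B^{\Oh(\log N)}$.
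\end{theorem}

The values may thus be chosen by an adversary who knows the pattern. The running time is $N^{\Oh(\log\log N)}$ for polynomially bounded entries, and $N^{\Oh(\log N)}$ for entries with polynomially many bits. Both bounds are optimal, and the exponent of $B$ in Theorem~\ref{th:delta} has to grow linearly with $\Delta$. Below, ETH stands for the Exponential Time Hypothesis.

\begin{theorem}\label{th:lower}
Let $k=4$, $r=5$, and fix any $\alpha\ge1$. Consider the task of finding, for integer entries, a solution of cost at most $\alpha\cdot\OPT+1/2$.
\begin{enumerate}
\item[(a)] For $\Delta$-points, the task is W[1]-hard parameterized by $\Delta$. Under ETH, it cannot be solved in time $f(\Delta)|A|^{o(\Delta)}$.
\item[(b)] Fix $p\in(0,1)$, and let every entry be observed independently with probability $p$. Suppose an algorithm solves the task for all values on a set of patterns of probability at least $1/2$. Under randomized ETH, it cannot run in time $N^{o(\log\log N)}$ on entries bounded by $N$, nor in time $N^{o(\log N)}$ on $N$-bit entries.
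\end{enumerate}
\end{theorem}

All three theorems also hold for linear subspaces. Theorems~\ref{th:delta} and~\ref{th:random} are special cases of Theorem~\ref{th:main}, which covers sparse dictionary learning with missing entries as well.

\subsection{Related Work}

For $r=0$, Lee and Schulman~\cite{LeeS} gave an approximation scheme for $k$-center of $\Delta$-points. The $k$-means scheme of Eiben et al.\ was improved to linear time by Cho and Oh~\cite{ChoOh}, and coresets were constructed by Braverman, Jiang, Krauthgamer, and Wu~\cite{BJKW}. For $r=0$ and constant $\Delta$, these algorithms are faster than ours and need no bound on the entries. When a constant fraction of the entries is missing, their running time is exponential in $d$.

For complete data, Deshpande, Rademacher, Vempala, and Wang~\cite{DRVW} gave a scheme with running time $dn^{\poly(kr/\eps)}$. Har-Peled~\cite{HP} showed that small coresets for covering by slabs do not exist in general. Edwards and Varadarajan~\cite{EV} showed that they do exist for integer points of bounded size. This led to the near-linear time scheme of Varadarajan and Xiao~\cite{VX} for polynomially bounded integer points; see also~\cite{Tukan}. Bentert et al.~\cite{Bentert} asked for a fixed-parameter approximation on arbitrary complete inputs, with parameters $k$ and $d$. Our proof of Theorem~\ref{th:lower}(a) rules this out for incomplete inputs.

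For $k=1$, Razenshteyn, Song, and Woodruff~\cite{RSW} obtained relative-error schemes when the pattern has few distinct columns or low rank. Neither condition holds in general for $1$-points or for random patterns. Musco, Musco, and Woodruff~\cite{MMW} gave a fixed-parameter relative-error scheme when exactly the diagonal is missing. For $\Delta$-points, their algorithm increases the rank and has additive error $\eps\|A\|_F^2$.

For general $k$ and $r$, the guarantees we know concern recovery of a planted union of subspaces under genericity, incoherence or separation conditions~\cite{EBN,PN,TV}. We are not aware of a published worst-case approximation scheme in the setting of Theorem~\ref{th:delta} or Theorem~\ref{th:random}.

\subsection{Overview of the Algorithm}

Both kinds of patterns are \emph{dense at a scale $w$}: among any $w$ small groups of rows and $w$ small groups of columns, a constant fraction of the blocks is fully observed. Here $w=\Oh(\Delta+1)$ for $\Delta$-points and $w=\Oh(\log N)$ for random patterns. The algorithm has three ingredients.

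First, some nearly optimal solution is described by $\Oh(w)$ rows, $\Oh(w)$ columns and $\Oh(w)$ real numbers. We prove this with leverage score sampling~\cite{DMM}, using one sample of rows for almost all columns. As in~\cite{RSW}, we then treat the real numbers as unknowns of a polynomial system. This gives a running time of about $(NB)^{\Oh(w)}$, and the remaining task is to replace $N$ by a polynomial in $B$, $w$ and $\log N$.

Second, the total sensitivity of the rows, in the sense of Langberg and Schulman~\cite{LS}, is bounded by such a polynomial. This is the main structural step, proved in Section~\ref{sec:sens}. It holds although the cost is discontinuous and the imputed values are unbounded. The proof combines the recursion of Edwards and Varadarajan~\cite{EV} with representative families (see~\cite{FLPS}) and Helly's theorem.

Third, we never compute the sensitivities. We sample according to the lower bounds on them that are witnessed by the solutions found so far. A solution of the sample is then either nearly optimal, or it raises these lower bounds. This is in the spirit of Clarkson's reweighting method~\cite{Clarkson}. We apply it to the rows and, within each sample of rows, to the columns.

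\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $X\preceq Y$ if $Y-X$ is positive semidefinite. The notation $\poly(\cdot)$ always denotes a polynomial of absolute constant degree.

\subsection{Points with Missing Coordinates}

The rows of $A$ are $a_1,\dots,a_n$. Rows with different indices are regarded as different. The \emph{domain} $\dom(a)$ of a row is the set of its observed columns, and $a$ \emph{observes} $I$ if $I\subseteq\dom(a)$. Let $\obs(j)=\{i: j\in\dom(a_i)\}$. For $x\in\R^d$, put
\[
\dist(a,x)^2=\sum_{j\in\dom(a)}(a(j)-x(j))^2 .
\]
The distance from $a$ to a flat, or to a finite set of flats, is the minimum over their points.

A \emph{template} is a nonempty set $\mathcal T\subseteq\{0,1,?\}^K$. We view every $T\in\mathcal T$ as an axis-parallel flat in $\R^K$, and denote the union of these flats by $\cU$. A \emph{solution} is a matrix $V\in\R^{K\times d}$ with columns $V_j$. It defines the flats $L_T(V)=\{u^\top V:u\in T\}$. Its cost is $\sum_i f_i(V)$, where
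\[
f_i(V)=\min_{T\in\mathcal T}\dist(a_i,L_T(V))^2 .
\]
For subspace clustering, take $K=k(r+1)$ and split $[K]$ into $k$ blocks. The $t$-th element of $\mathcal T$ is $(1,?,\dots,?)$ on block $t$ and zero elsewhere. Replacing the $1$ by $0$ gives linear subspaces. Taking all elements of $\{0,?\}^K$ with $s$ question marks gives $s$-sparse dictionary learning with $K$ atoms.

We also use row weights $\mu_i\in\{1,4,16,\dots\}$, and write $\OPT_\mu=\inf_V\sum_i\mu_if_i(V)$. For a matrix $U$ with rows $u_1,\dots,u_n\in\R^K$, define
\begin{equation}\label{eq:phi}
\Phi_j(U)=\min_{v\in\R^K}\sum_{i\in\obs(j)}\mu_i\bigl(A_{ij}-\langle u_i,v\rangle\bigr)^2,\qquad \Phi(U)=\sum_{j\in[d]}\Phi_j(U).
\end{equation}
Exchanging the two minimizations gives $\OPT_\mu=\inf_{U\in\cU^n}\Phi(U)$.

\subsection{Dense Patterns}

\begin{definition}[\textbf{Dense pattern}]
Let $0<\delta\le1$. The matrix $A$ is \emph{$(h,w,\delta)$-dense} if the following holds. For any $w$ disjoint nonempty sets of rows and any $w$ disjoint nonempty sets of columns, each of size at most $h$, at least $\delta w^2$ of the $w^2$ resulting blocks have no missing entry.
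\end{definition}

Density is preserved by transposition and by taking submatrices. By averaging, it is also preserved when $w$ increases. We can now state the general result.

\begin{theorem}\label{th:main}
Let $\mathcal T\subseteq\{0,1,?\}^K$ be a template, $h=500K3^K$, $\eps>0$, and let $\tau\ge1$ be an integer. Given $w$, $\delta$ and an $(h,w,\delta)$-dense matrix $A$ with rational entries in $[-1,1]$, one can find with probability at least $9/10$ a solution of cost at most $(1+\eps)\OPT+2^{-\tau}$ in time
\[
(\tau+w+\log N)^{g(K,\delta,\eps)\cdot w}\cdot\poly(|A|),
\]
where $g$ is a computable function.
\end{theorem}

Until Section~\ref{sec:lower}, we write $\Lambda=\tau+w+\log N$ and $\gamma=2^{-\tau}$. Constants in $\Oh(\cdot)$ may depend computably on $k,r,K,h,\delta$ and $\eps$, but not on $w$.

\begin{lemma}\label{lem:examples}
A matrix of $\Delta$-points is $(h,2h\Delta+1,1/2)$-dense. If every entry is observed independently with probability at least $p$, then with probability at least $1-1/N$ the matrix is $(h,w,\delta)$-dense for $\delta=p^{h^2}/2$ and $w=\lceil12h\delta^{-1}\ln N\rceil$.
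\end{lemma}

\begin{proof}
A set of at most $h$ $\Delta$-points has missing entries in at most $h\Delta<w/2$ of its $w$ blocks. In the random case, the $w^2$ blocks are fully observed independently, each with probability at least $2\delta$. By the Chernoff bound, a given choice of sets fails with probability at most $e^{-\delta w^2/4}\le N^{-3hw}$. There are at most $N^{2hw}$ choices.
\end{proof}

\begin{lemma}\label{lem:ladder}
Let $A$ be $(h,w,\delta)$-dense and $\ell=(h+1)!\,(2w)^h$.
\begin{enumerate}
\item[(i)] Every set $Z$ of rows has a subset $Z'$ of size at most $\ell$ such that each set of at most $h$ columns observed by a row of $Z$ is observed by a row of $Z'$.
\item[(ii)] For every linear order of the columns, the first element of $\dom(a)$ takes at most $\ell$ values as $a$ ranges over the rows.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider rows $b_1,\dots,b_m$ and sets $I_1,\dots,I_m$ of at most $h$ columns such that $b_i$ observes $I_i$ and no earlier row does. We claim that $m\le\ell$. The rows are distinct, and so are the sets. If $m>\ell$, then more than $h!(2w)^h$ of the sets have the same size. By the sunflower lemma~\cite{ER}, some $2w$ of them form a sunflower with nonempty petals. The corresponding $2w$ rows all observe its core. Hence each of the first $w$ rows misses an entry in each of the last $w$ petals, which contradicts density.

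For (i), keep adding to $Z'$ a row of $Z$ that observes a set of at most $h$ columns observed by no row of $Z'$. This produces a sequence as above. For (ii), choose one row for each value and list the values in decreasing order. This again gives such a sequence, with singleton sets.
\end{proof}

\subsection{Linear Algebra and Real Algebraic Geometry}

\begin{lemma}\label{lem:gs}
Let $v_1,\dots,v_s$ be linearly independent, $F_i=\mathrm{span}(v_1,\dots,v_i)$ and $\rho_i=\dist(v_i,F_{i-1})$. Suppose that for every $i$, the vectors $v,v_{i+1},\dots,v_s$ are within distance $2\rho_i$ of $F_{i-1}$. Then the orthogonal projection of $v$ onto $F_s$ equals $\sum_i\alpha_iv_i$ with $\sum_i|\alpha_i|\le3^s$.
\end{lemma}

\begin{proof}
Taking inner products with the $i$-th Gram--Schmidt unit vector gives $|\alpha_i|\le2+2\sum_{i'>i}|\alpha_{i'}|$. Thus $1+\sum_{i'\ge i}|\alpha_{i'}|\le3(1+\sum_{i'>i}|\alpha_{i'}|)$.
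\end{proof}

The \emph{greedy basis} of a finite family of vectors is built by repeatedly taking the vector farthest from the span of those already taken, until the family is spanned. Ties are broken by index. By Lemma~\ref{lem:gs}, if the basis has $s$ elements, then every vector of the family is a combination of them with absolute coefficients summing to at most $3^s$.

\begin{proposition}[Basu, Pollack, and Roy~\cite{BPR96,BPR}]\label{prop:bpr}
Consider $s\ge2$ real polynomials of degree at most $D\ge2$ in $m$ variables.
\begin{enumerate}
\item[(i)] They realize at most $(sD)^{\Oh(m)}$ sign vectors.
\item[(ii)] If the coefficients are $b$-bit integers, then in time $(sD)^{\Oh(m)}\poly(b)$ one can compute rational points realizing all realizable sign vectors that have no zero entry.
\item[(iii)] If the coefficients are $b$-bit integers, then the projection to one coordinate of any set defined by their signs is defined by the signs of univariate polynomials with integer coefficients of $bD^{\Oh(m)}$ bits. This bound does not depend on $s$.
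\end{enumerate}
\end{proposition}

The rational points in (ii) are obtained by rounding the algebraic sample points of~\cite{BPR96} to $bD^{\Oh(m)}$ bits, which preserves all nonzero signs.

\section{Bounding the Total Sensitivity}\label{sec:sens}

The goal of this section is the following lemma.

\begin{lemma}\label{lem:sens}
Let $A$ be $(h,w,\delta)$-dense with $h\ge k(r+1)$ and with entries in $[-1,1]$. For a row $a$, let
\[
\sigma(a)=\sup_{\cL}\frac{\dist(a,\cL)^2}{\gamma+\sum_i\dist(a_i,\cL)^2},
\]
where $\cL$ ranges over all $k$-tuples of flats of dimension at most $r$. Then $\sum_i\sigma(a_i)\le\Lambda^{\Oh(1)}$.
\end{lemma}

\subsection{Overview of the Proof}

If the total sensitivity is large, then there is a large set of rows in which every row $a$ has its own solution that is far from $a$ and close to all the other rows. We obtain a contradiction by writing some $a$, approximately, as an affine combination with small coefficients of rows that are close to one flat of this solution.

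These rows need not observe all of $\dom(a)$. However, Helly's theorem shows that $k(r+1)$ columns certify that $a$ is far, so it is enough that the rows observe these columns. Lemma~\ref{lem:color} provides such combinations. It needs the rows to be described by short vectors with bounded entries, and we obtain these from Lemma~\ref{lem:ladder}(ii).

\subsection{Monochromatic Combinations}

The recursion in the next proof is due to Edwards and Varadarajan~\cite{EV}. We start it from a representative family, so that one set $Q$ serves all small sets of columns.

\begin{lemma}\label{lem:color}
Let $A$ be $(h,w,\delta)$-dense, $q\le h$ and $0<\eta\le1$. Let $Z$ be a set of rows, with a vector $y_a\in[-1,1]^q$ for each $a\in Z$. There is a set $Q\subseteq Z$ of size $(w+\log(2/\eta))^{\Oh(1)}$ with the following property. Take any $a\in Z$, any $I\subseteq\dom(a)$ with $|I|\le h$, and any coloring with $k$ colors of the rows of $Q$ that observe $I$. Then there are rows $b_1,\dots,b_s\in Q$ that observe $I$ and have the same color, and reals $\alpha_i$, such that
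\[
\sum_i\alpha_i=1,\qquad\sum_i|\alpha_i|\le2\cdot3^{q+1},\qquad\Bigl\|y_a-\sum_i\alpha_iy_{b_i}\Bigr\|_\infty\le\eta .
\]
\end{lemma}

\begin{proof}
We construct $Q=Q_k(Z)$ by induction on $k$. Let $Q_0(Z)$ be the set from Lemma~\ref{lem:ladder}(i). Some row of $Q_0(Z)$ observes $I$, so no coloring with zero colors exists, and the property holds vacuously.

Let $k\ge1$ and $\hat y_b=(1,y_b)\in\R^{q+1}$. For $Y\subseteq Z$ and a linear subspace $F$, define the classes
\[
Y_t=\{b\in Y:\ 2^t\eta/4<\dist(\hat y_b,F)\le2^{t+1}\eta/4\},\qquad t=0,1,\dots
\]
Only $\Oh(\log(2/\eta))$ of them are nonempty. Define recursively
\[
R(Y,F)=\bigcup_t\Bigl(Q_{k-1}(Y_t)\ \cup\bigcup_{b\in Q_{k-1}(Y_t)}R(Y_t,F+\R\hat y_b)\Bigr),\qquad Q_k(Z)=R(Z,\{0\}).
\]
Each recursive call increases $\dim F$, and $R(Y,\R^{q+1})$ is empty. The size bound follows by induction.

Now fix $a$, $I$ and a coloring. We descend through the recursion from $(Z,\{0\})$, keeping $a\in Y$. If $\dist(\hat y_a,F)\le\eta/4$, we stop. Otherwise $a$ lies in some class $Y_t$. If no row of $Q_{k-1}(Y_t)$ that observes $I$ has color $k$, the induction hypothesis for $Y_t$ finishes the proof. If there is such a row $b$, we continue with $(Y_t,F+\R\hat y_b)$.

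Suppose we stop after choosing $b_1,\dots,b_s$, all of color $k$. At step $i$, the rows $a,b_i,\dots,b_s$ lie in the same class. Lemma~\ref{lem:gs} therefore gives $\|\hat y_a-\sum_i\alpha'_i\hat y_{b_i}\|\le\eta/4$ with $\sum_i|\alpha'_i|\le3^{q+1}$. The first coordinate shows that $|\sum_i\alpha'_i-1|\le\eta/4$. Dividing the $\alpha'_i$ by their sum gives the required coefficients.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sens}}

Put $q=k(r+1)$, $C=2\cdot3^{q+1}$, $\rho_{\min}=\sqrt{\gamma/n}$ and $\eta=\rho_{\min}/(4\cdot3^qd)$. Let $M=\Lambda^{\Oh(1)}$ be the size bound of Lemma~\ref{lem:color} for this $\eta$ and dimension at most $q$, and let $\beta=3(1+2CM)$. Call a set $Z$ of rows \emph{isolated} if every $a\in Z$ has a $k$-tuple $\cL_a$ of flats of dimension at most $r$ such that
\[
\rho_a:=\dist(a,\cL_a)\ge\rho_{\min}\qquad\text{and}\qquad\dist(b,\cL_a)\le\rho_a/\beta\quad\text{for all }b\in Z\setminus\{a\}.
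\]

\begin{claim}\label{cl:isolated}
An isolated set has at most $M'=1+(\ell+1)^qM$ rows, where $\ell$ is as in Lemma~\ref{lem:ladder}.
\end{claim}

\begin{proof}
Suppose $Z$ is isolated and larger. Let $a^*\in Z$ minimize $\rho_a$, and write $\rho=\rho_{a^*}$. The linear span $W$ of the flats of $\cL_{a^*}$ has dimension at most $q$. For every $b\in Z\setminus\{a^*\}$, choose $x_b\in W$ with $\dist(b,x_b)\le\rho/\beta$.

Let $\varphi_j$ be the orthogonal projection of the $j$-th unit vector onto $W$, so that $x(j)=\langle\varphi_j,x\rangle$ for $x\in W$. Let $J_b\subseteq\dom(b)$ index the greedy basis of $(\varphi_j)_{j\in\dom(b)}$. Then
\begin{equation}\label{eq:basis}
|x(j)|\le3^q\,\|x|_{J_b}\|_\infty\qquad\text{for all }x\in W\text{ and }j\in\dom(b).
\end{equation}
Each greedy choice is the first element of $\dom(b)$ in an order that depends only on the previous choices. By Lemma~\ref{lem:ladder}(ii), there are at most $(\ell+1)^q$ different sets $J_b$. Hence there is a set $Z_1\subseteq Z\setminus\{a^*\}$ of more than $M$ rows with the same $J_b=J$.

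For $b\in Z_1$, let $y_b=x_b|_J/(1+\rho)$. Its entries lie in $[-1,1]$, because $b$ observes $J$. Apply Lemma~\ref{lem:color} to $Z_1$ to obtain $Q$, and pick $a\in Z_1\setminus Q$. For $b\in Q$, let $p_b$ be a point on a flat of $\cL_a$ with $\dist(b,p_b)\le\rho_a/\beta$, and color $b$ by this flat. Define $e_b(j)=|p_b(j)-x_b(j)|$ for $j\in\dom(b)$, and $e_b(j)=0$ otherwise. Then $\|e_b\|\le2\rho_a/\beta$. For $j\in\dom(a)$, set
\[
\xi_j=C\sum_{b\in Q}e_b(j)+3^q\eta(1+\rho)+|x_a(j)-a(j)| .
\]
Since $(1+\rho)\rho_{\min}\le2\rho\le2\rho_a$, we have
\[
\|\xi\|\le2CM\rho_a/\beta+\rho_a/2+\rho_a/\beta<\rho_a .
\]
Thus no flat of $\cL_a$ contains a point $p$ with $|p(j)-a(j)|\le\xi_j$ for all $j\in\dom(a)$. These conditions are convex. By Helly's theorem, on each flat some $r+1$ or fewer of them are already inconsistent. Let $I\subseteq\dom(a)$ be the union of the corresponding columns over the $k$ flats. Then $|I|\le h$.

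Take the rows $b_i$ and coefficients $\alpha_i$ given by Lemma~\ref{lem:color} for $a$, $I$ and our coloring. The point $p=\sum_i\alpha_ip_{b_i}$ lies on a flat of $\cL_a$. The vector $x=\sum_i\alpha_ix_{b_i}-x_a$ lies in $W$ and satisfies $\|x|_J\|_\infty\le\eta(1+\rho)$. Every $j\in I$ is observed by $a$ and by all $b_i$. Using \eqref{eq:basis} for the row $a$, we get
\[
|p(j)-a(j)|\le\sum_i|\alpha_i|\,e_{b_i}(j)+|x(j)|+|x_a(j)-a(j)|\le\xi_j\qquad\text{for all } j\in I.
\]
This contradicts the choice of $I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sens}]
For $s\in[1/n,1]$, let $Z_s=\{a:\sigma(a)>s\}$. For each $a\in Z_s$, choose $\cL_a$ for which the ratio defining $\sigma(a)$ exceeds $s$. Then $\rho_a\ge\rho_{\min}$, and at most $\beta^2/s$ rows $b$ satisfy $\dist(b,\cL_a)>\rho_a/\beta$. Draw an arc from $a$ to each such $b\in Z_s\setminus\{a\}$. A digraph of out-degree at most $D$ has an independent set containing a $1/(2D+1)$ fraction of its vertices. Independent sets are isolated, so Claim~\ref{cl:isolated} gives $|Z_s|\le3\beta^2M'/s$. Therefore
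\[
\sum_i\sigma(a_i)\le1+\int_{1/n}^1|Z_s|\,ds\le1+3\beta^2M'\ln n=\Lambda^{\Oh(1)}.\qedhere
\]
\end{proof}

\section{The Algorithm}

In this section $h=500K3^K$, and all input matrices are $(h,w,\delta)$-dense. We assume that $1/\eps$ is an integer and that $\eps\le1/20$.

\subsection{Solutions with Short Descriptions}

\begin{definition}[\textbf{Simple solution}]
A solution $V$ is \emph{$m$-simple} if there are a set $S$ of at most $m$ row indices, vectors $u_i\in\R^K$ and reals $\omega_i>0$ for $i\in S$, and a real $\rho>0$, such that
\begin{equation}\label{eq:simple}
V_j=\Bigl(\rho\,\mathrm{Id}+\sum_{i\in S\cap\obs(j)}\omega_iu_iu_i^\top\Bigr)^{-1}\sum_{i\in S\cap\obs(j)}\omega_iA_{ij}u_i
\end{equation}
holds for all columns $j$ except at most $m$ \emph{exceptional} ones.
\end{definition}

\begin{lemma}\label{lem:simple}
There is $m=\Oh(w)$ and an algorithm that, given $A$, weights $\mu$ and a rational matrix $U$, either reports failure or returns an $m$-simple solution $V$ with
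\[
\sum_i\mu_i\dist(a_i,u_i^\top V)^2\le(1+\eps)\Phi(U)+\gamma .
\]
It fails with probability at most $1/2$. Its running time is polynomial in the input size, $m$ and $\tau$.
\end{lemma}

\begin{proof}
Scaling row $i$ of $A$ and of $U$ by $\sqrt{\mu_i}$ only changes $\omega_i$ in \eqref{eq:simple}, so we may assume $\mu_i=1$. For a set $X$ of row indices, write $G(X)=\sum_{i\in X}u_iu_i^\top$. Set
\[
C=40K^281^K,\qquad c=\delta/(4C),\qquad w'=2w\lceil1/(\eps c^2)\rceil,\qquad\kappa=40K9^Kw' .
\]
For $t=1,\dots,\kappa$, let $Z_t$ index the greedy basis of the vectors $u_i$ not yet removed, and remove it. The set $Z_t$ may be empty. Let $R$ be the set of remaining indices.

If $u_i$ is present at step $t$, then $u_iu_i^\top\preceq9^KG(Z_t)$ by the Cauchy--Schwarz inequality. In particular, $(\kappa/w')G(Z_\kappa)\preceq C\,G(Z_t)$. Let
\[
H=G(R)+\kappa\,G(Z_\kappa),\qquad\lambda_i=u_i^\top H^+u_i\quad(i\in R),
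\]
where $H^+$ is the pseudoinverse. Then $\lambda_i\le9^K/\kappa$ and $\sum_{i\in R}\lambda_i\le K$.

Put $\pi_i=40K\lambda_i$, so that $w'\pi_i\le1$. Independently for each $i\in R$, place $i$ in at most one of the sets $R_1,\dots,R_{w'}$, choosing each with probability $\pi_i$. Let $S$ be the union of all $Z_t$ and all $R_t$. Set $\omega_i=1$ on the sets $Z_t$, $\omega_i=1/(w'\pi_i)$ on the sets $R_t$, and $\omega_i=0$ elsewhere. Let $\hat G_j=\sum_{i\in\obs(j)}\omega_iu_iu_i^\top$.

\begin{claim}\label{cl:gram}
With probability at least $3/5$, we have $\hat G_j\succeq cH$ for all but at most $w'/2$ columns.
\end{claim}

\begin{proof}[Proof of Claim]
We may assume $H\ne0$, and then all $Z_t$ are nonempty. The matrix $X_t=\sum_{i\in R_t}u_iu_i^\top/\pi_i$ has expectation $G(R)$. By independence,
\[
\mathbb E\bigl\|(H^+)^{1/2}(X_t-G(R))(H^+)^{1/2}\bigr\|_F^2\le\sum_{i\in R:\,\lambda_i>0}\lambda_i^2/\pi_i\le1/40 .
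\]
Also $\mathbb E|R_t|\le40K^2$. Call $t\in[w']$ \emph{good} if $X_t\succeq G(R)-H/2$ and $|R_t|\le400K^2$. By Markov's inequality, each $t$ is good with probability at least $4/5$. Hence at least $w'/2$ indices are good with probability at least $3/5$.

For good $t$, the set $Z_t\cup R_t$ has at most $h$ elements, and
\[
\sum_{i\in Z_t\cup R_t}\omega_iu_iu_i^\top=G(Z_t)+\frac{X_t}{w'}\succeq\frac{\kappa G(Z_\kappa)+X_t}{Cw'}\succeq\frac{H}{2Cw'} .
\]
Fix $w'/2\ge w$ of these disjoint sets. By density, for all but fewer than $w'/2$ columns $j$, at least $\delta w'/2$ of the sets are contained in $\obs(j)$. For such a column, $\hat G_j\succeq\delta H/(4C)=cH$.
\end{proof}

Let $V_j^*$ attain the minimum in \eqref{eq:phi}, and let $e_{ij}=A_{ij}-\langle u_i,V_j^*\rangle$. The normal equations say that $\sum_{i\in\obs(j)}e_{ij}u_i=0$. Hence
\[
g_j:=\sum_{i\in\obs(j)}\omega_ie_{ij}u_i=\sum_{i\in R\cap\obs(j)}(\omega_i-1)e_{ij}u_i .
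\]
This is a sum of independent vectors of mean zero in the range of $H$; note that $\lambda_i=0$ only if $u_i=0$. Since $\mathrm{Var}(\omega_i)\le1/(w'\pi_i)$, we get $\mathbb E\sum_jg_j^\top H^+g_j\le\Phi(U)/(40w')$. By Markov's inequality, with probability at least $3/5-2/40>1/2$, the event of Claim~\ref{cl:gram} holds together with
\[
\sum_jg_j^\top H^+g_j\le\Phi(U)/w'\qquad\text{and}\qquad|S|\le m:=K\kappa+1600K^2w' .
\]
The algorithm checks these three conditions and reports failure if one is violated.

Columns with $\hat G_j\not\succeq cH$ are declared exceptional, and for them we set $V_j=V_j^*$. For any other column, let $\hat V_j$ be the limit of \eqref{eq:simple} as $\rho\to0$, and let $x=\hat V_j-V_j^*$. Then $\hat G_jx=g_j$, so
\[
(x^\top\hat G_jx)^2=(g_j^\top x)^2\le(g_j^\top H^+g_j)(x^\top Hx)\le(g_j^\top H^+g_j)\,x^\top\hat G_jx/c .
\]
Moreover, $G(\obs(j))\preceq\hat G_j+H\preceq(2/c)\hat G_j$. Using $\hat V_j$ in place of $V_j^*$ therefore increases the error of column $j$ by $x^\top G(\obs(j))x\le2c^{-2}g_j^\top H^+g_j$. The total increase is at most $2\Phi(U)/(c^2w')\le\eps\Phi(U)$.

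Finally, the nonzero eigenvalues of $\hat G_j$ are at least inverse exponential in a polynomial of its bit size. So a positive $\rho$ with polynomially many bits adds at most $\gamma$ to the total error.
\end{proof}

Once $S$ and the exceptional columns are fixed, an $m$-simple solution depends on $\Oh(m)$ real \emph{parameters}: the $u_i$, the $\omega_i$, $\rho$, and the entries of the exceptional columns. There are $N^{\Oh(m)}$ ways to fix the two sets.

\begin{observation}\label{obs:signs}
Fix $S$ and the exceptional columns. For rows $a,a'$ and $T,T'\in\mathcal T$, the result of comparing $\dist(a,L_T(V))^2$ with $\theta$, or with $\theta\cdot\dist(a',L_{T'}(V))^2$, is determined by the signs of $\Oh(1)$ polynomials of degree $\Oh(\min\{d,2^m\})$ in $\theta$ and the parameters.
\end{observation}

\begin{proof}
The matrix inverted in \eqref{eq:simple} depends on $j$ only through $S\cap\obs(j)$. By Cramer's rule, the entries of $V$ are rational functions of degree $\Oh(\min\{d,2^m\})$ with a common positive denominator.

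Write $L_T(V)=v_0+\mathrm{span}(v_1,\dots,v_s)$, where each $v_i$ is a sum of rows of $V$, and restrict all vectors to $\dom(a)$. For $Y\subseteq[s]$, let $G_Y$ be the Gram determinant of $(v_i)_{i\in Y}$, with $G_\emptyset=1$. Let $G'_Y$ be the Gram determinant after $a-v_0$ is added. Then $\dist(a,L_T(V))^2=G'_Y/G_Y$ for any maximal $Y$ with $G_Y\ne0$. We take the polynomials $G_Y$ and the comparisons for all choices of these sets, with denominators cleared.
\end{proof}

\begin{lemma}\label{lem:brute}
Suppose the entries of $A$ and the weights $\mu_i$ are at most $2^\tau$ in absolute value. In time $(N\tau)^{\Oh(w)}\poly(|A|)$, one can find a rational $U\in\cU^n$ with $\Phi(U)\le(1+3\eps)\OPT_\mu+4\gamma$.
\end{lemma}

\begin{proof}
Some rational $U\in\cU^n$ has $\Phi(U)\le\OPT_\mu+\gamma$. By Lemma~\ref{lem:simple}, some $m$-simple solution $V^*$ has weighted cost at most $(1+\eps)(\OPT_\mu+\gamma)+\gamma$. This is at most $N^{\Oh(1)}2^{\Oh(\tau)}$, as the solution $V=0$ shows. Take the thresholds $(1+\eps)^s\gamma/\sum_i\mu_i$ for $s=0,1,\dots$, until this bound is exceeded. There are $\Oh(\tau+\log N)$ of them.

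For each choice of $S$ and the exceptional columns, collect the polynomials of Observation~\ref{obs:signs} that compare all squared distances with all thresholds. Add the polynomials $\rho$ and $\omega_i$, and discard those that are identically zero. Compute the points of Proposition~\ref{prop:bpr}(ii). Among all points with positive $\rho$ and $\omega_i$, keep the one whose solution $V$ has the least weighted cost. Return the $u_i\in\cU$ that attain $f_i(V)$. This takes the stated time.

Let $\theta_i$ be the least threshold strictly above $f_i(V^*)$. For the choice of sets belonging to $V^*$, consider the admissible parameters with $f_i(V)<\theta_i$ for all $i$. This set is nonempty, and membership in it depends only on the sign vector. It is open, because $f_i$ is an infimum of continuous functions. So it contains a point where none of our polynomials vanishes, and therefore one of the computed points. The weighted cost at that point is at most $\sum_i\mu_i\theta_i\le(1+\eps)\sum_i\mu_if_i(V^*)+\gamma$.
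\end{proof}

\subsection{Sampling with Unknown Sensitivities}

The next lemma concerns arbitrary functions $f_1,\dots,f_n\ge0$ on a set $\mathcal X$. Let $f=\sum_if_i$ and $M(x)=\max\{\gamma,f_1(x),\dots,f_n(x)\}$. The \emph{profile} of $x$ is the vector $(f_i(x)/M(x))_{i\in[n]}$ with each entry rounded down to a multiple of $\eps/n$.

Let $\mathcal Y\subseteq\mathcal X$. A \emph{solver} receives a subset of $[n]$ with weights $\mu_i\le n$ that are powers of $4$. It returns an element $y\in\mathcal Y$ or reports failure. With probability at least $1/4$, it must return $y$ with
\[
\sum_i\mu_if_i(y)\le(1+\eps)\inf_{x\in\mathcal X}\sum_i\mu_if_i(x)+\gamma,
\]
where the sums run over the subset.

\begin{lemma}\label{lem:sample}
Suppose we know numbers $\bar\sigma,E\ge1$ such that $\sum_i\sup_{x\in\mathcal X}\frac{f_i(x)}{f(x)+\gamma}\le\bar\sigma$ and the elements of $\mathcal Y$ have at most $e^E$ profiles. Then with probability at least $9/10$ one can find $y\in\mathcal Y$ with $f(y)\le(1+8\eps)\inf_{\mathcal X} f+3\gamma$. The algorithm makes $\Oh(\bar\sigma)$ calls to the solver, on subsets of size $\Oh(\bar\sigma E)$, and evaluates all $f_i$ at the answers.
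\end{lemma}

\begin{proof}
Write $\phi_i(y)=f_i(y)/(f(y)+\gamma)$, and let $\beta=\lceil8\eps^{-2}(E+\ln(8/\eps))\rceil$. We maintain numbers $s_i$, initially zero, and perform $\lceil64(\bar\sigma+1)/\eps^2\rceil$ rounds of the following steps.
\begin{enumerate}
\item Let $\pi_i$ be the least of the numbers $1,1/4,1/16,\dots$ that is at least $\min\{1,\beta(s_i+1/n)\}$.
\item Independently for each $i$, set $\mu_i=1/\pi_i$ with probability $\pi_i$, and $\mu_i=0$ otherwise.
\item If at most $32\beta(\bar\sigma+1)/\eps$ weights are nonzero, call the solver on them. If it returns $y$, replace each $s_i$ by $\max\{s_i,\phi_i(y)\}$.
\end{enumerate}
We output the best answer seen.

At all times $\sum_is_i\le\bar\sigma$. Call a round \emph{productive} if the indices with $\phi_i(y)>2s_i$, before the update, have total $\phi_i(y)$ at least $\eps$. Such a round increases $\sum_is_i$ by at least $\eps/2$. So at most $2\bar\sigma/\eps$ rounds are productive.

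Fix $x^*$ with $f(x^*)\le\inf f+\gamma$. Consider one round, conditioned on the previous ones. For a profile $v$, let $D=1+\sum_iv_i$ and $t_i=\min\{v_i,4s_iD\}$. We use Maurer's inequality~\cite{Maurer}: a sum of independent variables $X_i\ge0$ falls below its mean by at least $z$ with probability at most $\exp(-z^2/(2\sum_i\mathbb EX_i^2))$. Indices with $\pi_i=1$ are deterministic. For the others, $\mathbb E(\mu_it_i)^2=t_i^2/\pi_i\le4Dt_i/\beta$, and $\sum_it_i\le D$. Hence
\begin{equation}\label{eq:tail}
\sum_i\mu_it_i\ge\sum_it_i-\eps D
\end{equation}
fails with probability at most $e^{-\eps^2\beta/8}$. With probability at least $1-\eps/8$, it holds for all profiles of $\mathcal Y$.

By Markov's inequality, the size test in step 3 fails with probability at most $\eps/8$, and $\sum_i\mu_if_i(x^*)\le(1+\eps)f(x^*)$ holds with probability at least $\eps/2$. Call the round \emph{lucky} if this last inequality holds, \eqref{eq:tail} holds for all profiles, the size test passes, and the solver succeeds. A round is lucky with conditional probability at least $\eps/16$. By the Chernoff bound, with probability at least $9/10$ more than $2\bar\sigma/\eps$ rounds are lucky. Then some lucky round is not productive.

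Let $y$ be the answer in such a round, $v$ its profile, $M=M(y)$ and $F=f(y)+\gamma$. From the definitions, $M\le F$, $MD\le2F$ and $F\le2MD$. If $\phi_i(y)\le2s_i$, then $v_i\le2s_iF/M\le4s_iD$, so $t_i=v_i$. The other indices contribute less than $\eps F$ to $f(y)$, and rounding loses at most $\eps M$. Thus $M\sum_it_i\ge f(y)-2\eps F$. By \eqref{eq:tail},
\[
f(y)-4\eps F\le M\sum_i\mu_it_i\le\sum_i\mu_if_i(y)\le(1+\eps)^2f(x^*)+\gamma .
\]
For $\eps\le1/20$, this gives $f(y)\le(1+8\eps)\inf f+3\gamma$.
\end{proof}

\subsection{Proofs of the Upper Bounds}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We nest two applications of Lemma~\ref{lem:sample}. At each level, $\eps$ and $\gamma$ are divided by absolute constants, so that the inner guarantee meets the outer requirement.

\emph{Sampling rows.} Apply Lemma~\ref{lem:sample} to the functions $f_i(V)$. Here $\mathcal X$ is the set of all solutions, and $\mathcal Y$ is the set of $m$-simple ones, with $m=\Oh(w)$ from Lemma~\ref{lem:simple}. A solution defines at most $3^K$ flats of dimension at most $K$, and $h\ge3^K(K+1)$. So Lemma~\ref{lem:sens} gives $\bar\sigma=\Lambda^{\Oh(1)}$.

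A profile is determined by comparing each $f_i$ with $\theta f_{i'}$ and with $\theta\gamma$, for all $i'$ and all multiples $\theta\le1$ of $\eps/n$. By Observation~\ref{obs:signs} and Proposition~\ref{prop:bpr}(i), we can take $E=\Oh(w\log N)$. It remains to give a solver for a submatrix $A'$ with $n'=\Lambda^{\Oh(1)}$ rows and weights $\mu_i\le n$.

\emph{Sampling columns.} Apply Lemma~\ref{lem:sample} to the functions $\Phi_j(U)$ of $A'$, with $\mathcal X=\mathcal Y=\cU^{n'}$. Multiply row $i$ of $A'$ and of $U$ by $\sqrt{\mu_i}$. Then $\Phi_j(U)$ is the squared distance from the $j$-th column, an incomplete point in $\R^{n'}$, to the column space of the scaled $U$. The transpose of $A'$ is dense, and its scaled entries are at most $\sqrt n$ in absolute value. After dividing by $\sqrt n$, Lemma~\ref{lem:sens} with $k=1$ and $r=K$ again gives $\bar\sigma=\Lambda^{\Oh(1)}$.

The Gram determinants from the proof of Observation~\ref{obs:signs} show that a profile is determined by the signs of $\Oh(d^3)$ polynomials of degree $\Oh(1)$ in the $n'K$ entries of $U$. So we can take $E=\Oh(n'\log N)=\Lambda^{\Oh(1)}$.

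The solver at this level receives $\Lambda^{\Oh(1)}$ weighted columns. We multiply each of them by the square root of its weight, which gives a dense matrix with $\Lambda^{\Oh(1)}$ rows and columns. Lemma~\ref{lem:brute}, with $\Oh(\Lambda)$ in place of $\tau$, is then a solver with running time $\Lambda^{\Oh(w)}\poly(|A|)$.

\emph{Returning a simple solution.} With probability at least $9/10$, column sampling gives $U\in\cU^{n'}$ for which $\Phi(U)$ approximates the weighted optimum of $A'$. With probability at least $1/2$, Lemma~\ref{lem:simple} turns $U$ into a solution $V$ that is $m$-simple for $A'$, and hence for $A$. Since $u_i\in\cU$, we have $f_i(V)\le\dist(a_i,u_i^\top V)^2$. This is the solver required for sampling rows.

In total, Lemma~\ref{lem:brute} is called $\Lambda^{\Oh(1)}$ times. Earlier rounds affect its input only through the chosen rows, columns and weights, so bit lengths do not accumulate. All numbers have $\Lambda^{\Oh(w)}\poly(|A|)$ bits, and the running time has the same form.
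\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}]
By Lemma~\ref{lem:examples}, with probability at least $1-1/N$ the pattern is dense with constant $\delta$ and $w=\Oh(\log N)$. Divide the entries by $2^B$ and apply Theorem~\ref{th:main} with $\tau=3B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:delta}]
By Lemma~\ref{lem:examples}, we can take $\delta=1/2$ and $w=2h\Delta+1$. We first show that $\OPT$ is zero or at least $2^{-c(B+\log d)}$, for a computable $c=c(K,\Delta)$.

Take $m$ from Lemma~\ref{lem:simple} for $\eps=1/20$. It depends only on $K$ and $\Delta$. Let $\theta^*$ be the infimum of $\max_if_i(V)$ over $m$-simple solutions. Letting $\gamma\to0$ in that lemma gives $\OPT/n\le\theta^*\le2\,\OPT$. For some choice of $S$ and the exceptional columns, $\theta^*$ is the left endpoint of the set of all $\theta$ for which some parameters satisfy $\max_if_i(V)\le\theta$.

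The polynomials of Observation~\ref{obs:signs} describing this condition have degree and number of variables bounded in terms of $K$ and $\Delta$. Their coefficients are integers with $\Oh_{K,\Delta}(B+\log d)$ bits. By Proposition~\ref{prop:bpr}(iii), $\theta^*$ is a root of a nonzero integer polynomial with coefficients of $\Oh_{K,\Delta}(B+\log d)$ bits. Cauchy's bound on nonzero roots gives the claimed gap.

Now divide the entries by $2^B$, and apply Theorem~\ref{th:main} with $\eps/2$ and $\tau=\lceil3B+c(B+\log d)+\log(2/\eps)\rceil$. In the original scale, the additive error is at most $2^{-B}$, and it is at most $\eps\,\OPT/2$ if $\OPT>0$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

A \emph{binary constraint problem} has $q$ variables with values in $[R]$, and a list of forbidden pairs of assignments. We encode a value in the order of magnitude of a slope of a subspace. A data point can demand that one of several slopes is small, as in Har-Peled's example~\cite{HP}. A missing entry lets us also fix the product of two slopes, and thereby demand that a slope is large. Clauses of threshold conditions are a known source of W[1]-hardness; see, e.g.,~\cite{BHML}.

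\begin{lemma}\label{lem:reduction}
Let $\Gamma$ be an integer larger than a suitable absolute constant. From a binary constraint problem one can construct, in time $\poly(q,R,\log\Gamma)$, a set of $n_0=\Oh(q^2R^2)$ incomplete points in dimension $8q+6$, with integer entries of $\Oh(R\log\Gamma)$ bits, such that:
\begin{itemize}
\item if the problem is satisfiable, then some four linear subspaces of dimension $5$ have cost at most $2n_0/\Gamma^2$;
\item if some four flats of dimension at most $5$ have cost at most $1$, then the problem is satisfiable.
\end{itemize}
\end{lemma}

\begin{proof}
Make four copies $x_i^1,\dots,x_i^4$ of each variable. We say that $x_i^t$ has \emph{type} $t$. For a copy $x$, put $\bar x=R+1-x$. A \emph{literal} is a condition $x\ge a$ or $\bar x\ge a$ with $a\in[R+1]$; the second form expresses an upper bound on $x$. For a forbidden pair $(x_i=a,\ x_{i'}=b)$, create the clause
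\[
x_i^1\le a-1\ \vee\ x_i^2\ge a+1\ \vee\ x_{i'}^3\le b-1\ \vee\ x_{i'}^4\ge b+1 .
\]
For all $i$, $t\ne t'$ and $a\in[R]$, create the clause $x_i^t\le a-1\vee x_i^{t'}\ge a$, padded with the false literals $x_i^{t''}\ge R+1$ of the other two types. These clauses force the copies to agree. So the clauses are satisfiable over $[R]$ exactly when the problem is, and every clause has one literal of each type.

\emph{Construction.} The coordinates are $s_0,\dots,s_4$ and $y$, together with $z_x$ and $z_{\bar x}$ for each copy $x$. Write $s=(s_0,\dots,s_4)$, let $e_0,\dots,e_4$ be the unit vectors of $\R^5$, and set $M=\Gamma^{4R+5}$. A point is \emph{marked by $t$} if $y=t(s_1+\dots+s_4)$. Entries not specified below are missing.
\begin{enumerate}
\item \emph{Frame points.} For each $t\in[4]$ and $j\in[21]$, a point marked by $t$ with $s=M(j,j^2,\dots,j^5)$.
\item \emph{Anchor points.} For each $t\in[4]$, each $t'\in[4]\setminus\{t\}$ and each copy $x$ of any type, the following points marked by $t$:
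\begin{align*}
&s\in\{Me_{t'},\ 2Me_{t'},\ \Gamma^3e_t\},&&z_x=z_{\bar x}=0;\\
&s=M(e_0+e_{t'}),&&z_x=M;\\
&s=M(e_0-e_t),&&z_{\bar x}=0.
\end{align*}
\item \emph{Product points.} For each copy $x$, of type $t$, a point marked by $t$ with $s_0$ missing, $s_t=M$, $s_{t'}=0$ for $t'\in[4]\setminus\{t\}$, $z_x=-M$ and $z_{\bar x}=-\Gamma$.
\item \emph{Clause points.} For each clause $\bigvee_{t\in[4]}(\ell_t\ge a_t)$, where $\ell_t$ is $x$ or $\bar x$ for a copy $x$ of type $t$, a point with $s_0=0$, and with $s_t=\Gamma^{4a_t-1}$ and $z_{\ell_t}=0$ for $t\in[4]$.
\end{enumerate}

\emph{From an assignment to subspaces.} Given a satisfying assignment, define $L_t$ by
\[
y=t(s_1+\dots+s_4),\qquad z_x=s_0+u_xs_t,\qquad z_{\bar x}=u_{\bar x}(s_0+s_t).
\]
Here $u_x=\Gamma^{-4x}$ and $u_{\bar x}=\Gamma^{-4\bar x}$ if $x$ has type $t$, and both are zero otherwise. The anchor points with $s=\Gamma^3e_t$ have squared distance at most $2/\Gamma^2$ from $L_t$. All other points marked by $t$ have distance zero from $L_t$. For a product point, this is seen by taking $s_0=-M-u_xM$ and using $u_xu_{\bar x}M=\Gamma$. A clause point whose literal of type $t$ is true is within $\Gamma^{-4\ell_t+4a_t-1}\le1/\Gamma$ of $L_t$.

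\emph{From flats to an assignment.} Suppose that every point is within distance $1$ of one of four flats of dimension at most $5$. In the rest of the proof all constants are absolute, and $o(1)$ refers to $\Gamma\to\infty$.

For each $t$, some flat $L_t$ is within distance $1$ of six frame points marked by $t$. At the six nearby points of $L_t$, the vectors $(1,s/M)$ form a matrix within $\Oh(1/M)$ of one of finitely many invertible Vandermonde matrices. Hence $L_t$ is the graph of an affine function of $s\in\R^5$, and on $L_t$ we have
\begin{equation}\label{eq:mark}
y=t(s_1+\dots+s_4)+\Oh(1+\|s\|/M).
\end{equation}
In particular, $L_1,\dots,L_4$ are distinct, so they are all four flats. An anchor point has $\|s\|=\Oh(M)$ and $|s_1+\dots+s_4|\ge\Gamma$. By \eqref{eq:mark}, if it is marked by $t$, then the flat near it is $L_t$.

Write the coordinate $z_x$, or the coordinate $z_{\bar x}$, on $L_t$ as $\kappa+\langle c,s\rangle$, and let $C=1+\|c\|$. At each anchor point marked by $t$ that specifies this coordinate, the function is within $C$ of the specified value. The first line of anchors gives $\kappa=\Oh(C)$, $c_{t'}=\Oh(C/M)$ for $t'\in[4]\setminus\{t\}$, and $c_t=\Oh(C/\Gamma^3)$. The other two lines give $c_0=1+\Oh(C/M)$ for $z_x$, and $c_0=c_t+\Oh(C/M)$ for $z_{\bar x}$. It follows that $C\le2+\Oh(C/\Gamma^3)$, so $C=\Oh(1)$. Therefore, on $L_t$,
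\begin{equation}\label{eq:form}
z_x=s_0+u_xs_t+\Oh(1+\|s\|/M),\qquad z_{\bar x}=u_{\bar x}(s_0+s_t)+\Oh(1+\|s\|/M),
\end{equation}
for some numbers $u_x,u_{\bar x}=\Oh(\Gamma^{-3})$ that depend on $t$.

Let $x$ have type $t$, and consider a point on one of the flats that is within distance $1$ of the product point of $x$. Whichever flat this is, the first equation in \eqref{eq:form} gives $s_0=\Oh(M)$. Then \eqref{eq:mark} shows that the flat is $L_t$. From now on, $u_x$ and $u_{\bar x}$ refer to this flat. By \eqref{eq:form}, $s_0+s_t=-u_xM+\Oh(1)$, and so $u_xu_{\bar x}M=\Gamma+\Oh(1)$. Setting $\xi_\ell=-\frac14\log_\Gamma|u_\ell|$ for $\ell\in\{x,\bar x\}$, we obtain
\[
\xi_x+\xi_{\bar x}=R+1+o(1).
\]

Assign to $x$ an integer nearest to $\xi_x$. If $|u_\ell|\Gamma^{4a-1}=\Oh(1)$, then $\xi_\ell\ge a-1/4-o(1)$. By the last display, the assignment then satisfies $\ell\ge a$, both for $\ell=x$ and for $\ell=\bar x$. Taking $a=1$ shows that all values lie in $[R]$. Finally, each clause point is within distance $1$ of some $L_t$, and \eqref{eq:form} gives $|u_{\ell_t}|\Gamma^{4a_t-1}=\Oh(1)$. So every clause is satisfied.
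\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Apply Lemma~\ref{lem:reduction} with $\Gamma$ a sufficiently large constant multiple of $n_0$. Then a solution of cost at most $\alpha\,\OPT+1/2$ has cost at most $1$ exactly when the constraint problem is satisfiable.

For (a), finding a clique of size $q$ in a graph with $R$ vertices is a binary constraint problem. It is W[1]-hard, and under ETH it has no algorithm with running time $f(q)R^{o(q)}$~\cite{CHKX}. Our instance has $\Delta\le8q+6$ and size $\poly(q,R)$.

For (b), under randomized ETH, $3$-coloring of graphs with $v$ vertices cannot be solved in time $2^{o(v)}$~\cite{IPZ}. Split the vertices into $q$ groups of size at most $\lceil v/q\rceil$, and let each variable describe a coloring of one group. This expresses $3$-coloring as a binary constraint problem whenever $R\ge3^{\lceil v/q\rceil}$.

Draw a random $n\times n$ pattern. Choose $q=\Theta(\log n)$ such that $\min\{p,1-p\}^{8q+6}\ge n^{-1/2}$. With probability $1-o(1)$, every possible pattern on the first $8q+6$ columns occurs in at least $\sqrt n/2$ rows. If $R\le n^{1/5}$, then $n_0\le\sqrt n/2$ for large $n$. We can therefore place the points of Lemma~\ref{lem:reduction} in distinct rows with matching patterns. We fill all other observed entries with zeros. The linear subspaces of the lemma, extended by zeros, keep their cost. Conversely, deleting rows and columns does not increase the cost of any solution. So both conclusions of the lemma remain valid.

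For entries bounded by $N$, take $R=\lfloor\sqrt{\log n}\rfloor$. The condition $R\ge3^{\lceil v/q\rceil}$ is met for some $n$ with $\log n\cdot\log\log n=\Theta(v)$. The entries are at most $2^{\Oh(\sqrt{\log n}\log\log n)}\le N$ in absolute value, and $N^{o(\log\log N)}=2^{o(v)}$. For $N$-bit entries, take $R=\lfloor n^{1/5}\rfloor$ and $\log n=\Theta(\sqrt v)$, so that $N^{o(\log N)}=2^{o(v)}$.

In both cases we accept if the returned solution has cost at most $1$. This never happens for a graph that is not $3$-colorable, and it happens with constant probability otherwise. Repeating the test gives a randomized $2^{o(v)}$-time algorithm for $3$-coloring.
\end{proof}

\section{Concluding Remarks}

We showed that subspace clustering of polynomially bounded integer data has an EPTAS for $\Delta$-points. For entries missing at random at a constant rate, its approximation complexity is $N^{\Theta(\log\log N)}$ under randomized ETH. The guarantees concern the fit on the observed entries; recovering the missing values requires further assumptions. Several questions remain.

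The dependence of our running time on $k$ and $r$ is very large, because of the recursion in Lemma~\ref{lem:color} and the value of $\delta$ in Lemma~\ref{lem:examples}. It would be interesting to make the exponent polynomial in $k$, $r$, $1/p$ and $1/\eps$.

We treated only the sum of squared distances. Our reduction of the number of columns uses the fact that this objective is a sum over columns, so the $k$-median and $k$-center objectives need another argument.

Finally, Theorem~\ref{th:lower} uses four flats of dimension five, and its part (b) chooses the values after the pattern. We have not determined the smallest $k$ and $r$ for which it holds. We also do not know whether polynomial time suffices when the data is fixed before the pattern is drawn.

\end{document}
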